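# A Feasible Directions Method for Nonsmooth Convex Optimization Revisited: A Counterexample, and a Short Proof for a Corrected Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Herskovits, Freire and Tanaka Fo state that, under uniform bounds on the metrics, the weights and the inverses of the iteration matrices, every accumulation point of their algorithm FD_NS minimizes the convex objective. We show that this statement is false: a run on a polyhedral function of two variables satisfies all the hypotheses and converges to a nonoptimal point. We give a short proof of the full conclusion, under the same hypotheses, after one term is added to the search direction. The corrected method still needs only two linear systems with a common matrix per direction. The same proof covers the unmodified method if the negative parts of its multipliers tend to zero, or if the objective is differentiable at the accumulation point.

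**Keywords:** Nonsmooth convex optimization; Cutting planes; Feasible directions; Global convergence

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and an oracle returns $f(x)$ and one subgradient at each requested point.

Kelley's cutting plane method [7] treats (P) through a sequence of linear programs, and bundle methods [6] stabilize it by means of quadratic programs. The algorithm FD_NS of Herskovits, Freire and Tanaka Fo [4] solves only linear systems. It works on the equivalent problem

$$\min_{(x,z)\in\mathbb R^{n+1}} z\quad\text{s.t.}\quad f(x)\le z, \tag{EP}$$

and applies the search direction of Herskovits' interior point algorithm FDIPA [3] to a cutting plane model of the constraint. The main theorem of [4], given in its Propositions 4.7, 4.9 and 4.10, makes three assertions under Assumptions 1–3 of Section 4 below: each iteration has finitely many null steps, the directions tend to zero, and every accumulation point satisfies $0\in\partial f(x^*)$.

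**The third assertion is false, so the theorem cannot be proved as stated.** We give a counterexample, and prove the following under the same three assumptions.

- For the original method, each iteration is finite. If there is an accumulation point $(x^*,z^*)$, the directions tend to zero and $0$ lies in the *affine hull* of $\partial f(x^*)$. If the negative parts of the multipliers tend to zero, then $0\in\partial f(x^*)$.
- With one additional term in the direction, the same conclusions hold, and $0\in\partial f(x^*)$ requires no hypothesis on the signs of the multipliers.

One argument treats both methods. Its main step bounds the number of cuts in an iteration, uniformly on bounded sets. Optimality then follows by taking a limit in a linear system of fixed size, without the auxiliary program and the $\varepsilon$-subdifferentials of [4].

The descent identity and the step length estimate below are those of [4, Lemmas 4.2 and 4.8], and we prove them again. The separation of trial points is the classical argument of [7]. Using negative multiplier estimates to push iterates away from constraints is a known device in smooth optimization, see Qi and Qi [9] and Bakhtiari and Tits [1]. Our counterexample is in the spirit of Wolfe's example for steepest descent [10] and Mascarenhas' example for affine scaling [8]. Xie [11] recently found a self-similar failure of BFGS, also at a corner where $0$ is in the affine hull of the subdifferential but not in the subdifferential. All our comparisons refer to the report [4]; we have not examined the later journal article [5].

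Section 2 recalls the FDIPA direction and Section 3 states the algorithm. Convergence is proved in Section 4. Section 5 contains the counterexample and Section 6 the conclusions.

## 2 The feasible direction and its correction

Let $e=(0,\dots,0,1)\in\mathbb R^{n+1}$, and fix $u=(x,z)$ with $z>f(x)$. A point $y_i$ and a subgradient $s_i\in\partial f(y_i)$ define the cut $a_i^T(v-u)\le r_i$, whose normal and slack are

$$a_i=(s_i,-1),\qquad r_i=z-f(y_i)-s_i^T(x-y_i).$$

The subgradient inequality reads

$$f(y)\ge z-r_i+s_i^T(y-x)\qquad\text{for all } y\in\mathbb R^n. \tag{1}$$

In particular, $r_i\ge z-f(x)>0$.

Given cuts $i=0,\dots,\ell$, weights $\lambda_i>0$ and a symmetric positive definite matrix $B$, put

$$A=[a_0\ \cdots\ a_\ell],\quad R=\operatorname{diag}(r_i),\quad \Lambda=\operatorname{diag}(\lambda_i),\quad M=\begin{bmatrix}B&A\\ \Lambda A^T&-R\end{bmatrix}.$$

We write block column vectors as pairs and use Euclidean norms. FDIPA solves

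$$M(d_\alpha,\lambda_\alpha)=(-e,0), \tag{2}$$

$$M(d_\beta,\lambda_\beta)=(0,-\lambda). \tag{3}$$

The correction uses the negative part of $\lambda_\alpha$:

$$M(d_\gamma,\lambda_\gamma)=(0,-\Lambda\nu),\qquad \nu_i=\max\{0,-\lambda_{\alpha i}\}. \tag{4}$$

We need three identities. First, if $M(d,q)=(-v,0)$, then $A^Td=\Lambda^{-1}Rq$, and so $-v^Td=d^TBd+q^T\Lambda^{-1}Rq$. The case $v=0$ shows that $M$ is nonsingular. The case $v=e$ gives

$$\delta:=-e^Td_\alpha>0,\qquad \delta\ge d_\alpha^TBd_\alpha. \tag{5}$$

Second, since $a_i^Te=-1$, we have $M(e,0)=(Be,-\lambda)$. Subtracting this from (3),

$$M(d_\beta-e,\lambda_\beta)=(-Be,0). \tag{6}$$

Third, $M$ becomes symmetric when its second block row is multiplied by $\Lambda^{-1}$. Pairing with (2), we obtain

$$M(d,q)=(0,-\Lambda b)\quad\Longrightarrow\quad e^Td=\lambda_\alpha^Tb. \tag{7}$$

Fix $\xi\in(0,1)$, $\varphi>0$ and $\kappa\ge0$. Let $\rho$ be the largest number in $[0,\varphi\|d_\alpha\|^2]$ such that $\rho\,e^Td_\beta\le(1-\xi)\delta$, and set

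$$d=d_\alpha+\rho d_\beta+\kappa d_\gamma. \tag{8}$$

By (7), $e^Td_\gamma=-\|\nu\|^2$. Therefore

$$e^Td\le-\xi\delta-\kappa\|\nu\|^2<0. \tag{9}$$

Two linear systems suffice to compute $d$. Indeed, (7) gives $e^Td_\beta=\sum_i\lambda_{\alpha i}$, so $\rho$ is known once (2) is solved. Then $\rho d_\beta+\kappa d_\gamma$ comes from the single right-hand side $(0,-\rho\lambda-\kappa\Lambda\nu)$.

## 3 Description of the method

For $\kappa=0$ the following algorithm is FD_NS. For $\kappa>0$ it is the corrected method.

### 3.1 Algorithm FD_NS($\kappa$)

**Parameters.** $\xi,\mu\in(0,1)$, $\varphi>0$, $t_{max}>0$, $\kappa\ge0$.

**Data.** $u^0=(x^0,z^0)$ with $z^0>f(x^0)$. Set $k=0$.

**Step 0)** Choose $B^k$ symmetric and positive definite. Start with no cuts, and set $\ell=0$, $y_0=x^k$.

**Step 1)** Obtain $s_\ell\in\partial f(y_\ell)$, add the corresponding cut, and choose its weight $\lambda_\ell>0$.

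**Step 2)** Compute $d_\ell$ by (8), with $u=u^k$, $B=B^k$ and the cuts $0,\dots,\ell$.

**Step 3)** Let $t_\ell$ be the largest $t\le t_{max}/\mu$ such that $t\,a_i^Td_\ell\le r_i$ for $i=0,\dots,\ell$.

**Step 4)** Set $h_\ell=\mu t_\ell d_\ell$ and $(y_{\ell+1},w_{\ell+1})=u^k+h_\ell$.

i) *Null step.* If $w_{\ell+1}\le f(y_{\ell+1})$, increase $\ell$ by one and go to Step 1.

ii) *Serious step.* Otherwise set $u^{k+1}=(x^{k+1},z^{k+1})=u^k+h_\ell$, increase $k$ by one and go to Step 0. □

A superscript $k$ on $d$, $\nu$, $\lambda_\alpha$ and similar quantities denotes their value at the serious step of iteration $k$.

Our rule for $\rho$ is the one in Section 2 and in the proof of Proposition 4.3 of [4]. The algorithm as printed there interchanges its two cases, evidently by a misprint. The counterexample is valid for both readings.

## 4 Convergence analysis

We bound the step lengths from below, then bound the number of cuts, and finally pass to the limit in (2). Throughout this section $\kappa\ge0$, and the following hypotheses of [4] hold with positive constants independent of $k$ and $\ell$.

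**Assumption 1.** $\sigma_1\|v\|^2\le v^TB^kv\le\sigma_2\|v\|^2$ for all $v$.

**Assumption 2.** $\lambda^I\le\lambda_i\le\lambda^S$ for all $i$.

**Assumption 3.** The matrices $M$ are bounded below: $\|Mv\|\ge c\|v\|$ for all $v$.

In [4], the last hypothesis is part of the statement of Lemma 4.1.

**Lemma 4.1.** *There are $C,\tau>0$ such that $\|d_\ell\|\le C$ and $t_\ell\ge\tau$ for all $k$ and $\ell$.*

*Proof.* Assumption 3 applied to (2) bounds $(d_\alpha,\lambda_\alpha)$, and hence $\nu$ and $\rho$. Applied to (4) and (6), it then bounds $(d_\gamma,\lambda_\gamma)$ and $(d_\beta,\lambda_\beta)$. So $d_\ell$ and $\bar\lambda=\lambda_\alpha+\rho\lambda_\beta+\kappa\lambda_\gamma$ have norm at most some constant $C$. The second block rows of (2)–(4) give

$$a_i^Td_\ell=r_i\bar\lambda_i/\lambda_i-\rho-\kappa\nu_i\le r_i\,C/\lambda^I.$$

Take $\tau=\min\{t_{max}/\mu,\ \lambda^I/C\}$. □

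**Proposition 4.2.** *For each bounded set $X\subset\mathbb R^n$ there are $N$ and $L$ such that every iteration with $x^k\in X$ generates at most $N$ cuts, all with $\|a_i\|\le L$. In particular, every iteration ends with a serious step.*

*Proof.* The steps $h_\ell$ lie in the ball of radius $Ct_{max}$, so the points $y_i$ lie in a fixed bounded set. Subgradients of a finite convex function are bounded on bounded sets [2, Section 4.2], which gives $L$.

At most $n+1$ cuts have $r_i<c$. Otherwise their normals would be linearly dependent, and some unit vector $q$ supported on these cuts would satisfy $Aq=0$. Then $\|M(0,q)\|=\|Rq\|<c$, contrary to Assumption 3.

Now consider a cut $i\ge1$ with $r_i\ge c$. The null step that created it gives $a_i^Th_{i-1}-r_i=f(y_i)-w_i\ge0$. For any later cut $j>i$, Step 3 gives $a_i^Th_{j-1}\le\mu r_i$. Hence

$$L\,\|h_{i-1}-h_{j-1}\|\ge(1-\mu)c.$$

So the vectors $h_{i-1}$ belonging to such cuts are separated by a fixed distance and lie in a fixed ball. Their number is therefore bounded independently of $k$. □

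**Theorem 4.3.** *Under Assumptions 1–3, let $(x^*,z^*)$ be an accumulation point of $\{u^k\}$.*

*(a) For every $\kappa\ge0$, we have $d^k\to0$, $z^*=f(x^*)$ and $0\in\operatorname{aff}\partial f(x^*)$.*

*(b) If $\kappa>0$, then $0\in\partial f(x^*)$. The same holds for $\kappa=0$ if $\nu^k\to0$.*

*Proof.* By (5), (9) and Lemma 4.1,

$$z^k-z^{k+1}\ge\mu\tau\left(\xi\sigma_1\|d_\alpha^k\|^2+\kappa\|\nu^k\|^2\right).$$

The decreasing sequence $z^k$ accumulates at $z^*$, so it converges. Thus $d_\alpha^k\to0$ and $\kappa\nu^k\to0$. Since $\rho^k\le\varphi\|d^k_\alpha\|^2$, the $d^k_\beta$ are bounded and $\|d_\gamma^k\|\le\lambda^S\|\nu^k\|/c$, we get $d^k\to0$.

By Proposition 4.2 and the bound $\|\lambda_\alpha^k\|\le1/c$, there is a subsequence along which $u^k\to(x^*,z^*)$, the number of cuts is constant, $s_i^k\to s_i^*$ and $\lambda^k_{\alpha i}\to p_i$. In the limit, the first block row of (2) becomes

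$$\sum_ip_is_i^*=0,\qquad\sum_ip_i=1. \tag{10}$$

Let $i$ be any index with $p_i\ne0$; there is at least one. The second block row gives $r_i^k\lambda^k_{\alpha i}=\lambda_i^k(a_i^k)^Td_\alpha^k\to0$, so $r_i^k\to0$. Then (1) yields

$$f(y)\ge z^*+(s_i^*)^T(y-x^*)\qquad\text{for all }y.$$

Since $z^*\ge f(x^*)$ by continuity, it follows that $z^*=f(x^*)$ and $s_i^*\in\partial f(x^*)$. Now (10) proves (a).

In both cases of (b) we have $\nu^k\to0$, so all $p_i\ge0$. Then (10) expresses $0$ as a convex combination of elements of $\partial f(x^*)$. □

If $f$ is differentiable at $x^*$, part (a) already gives $\nabla f(x^*)=0$ for the original method. If the level set $\{f\le z^0\}$ is bounded, as [4] takes it to be, then $\{u^k\}$ is bounded and accumulation points exist. In case (b), $z^k$ and $f(x^k)$ then converge to $\min f$.

## 5 A counterexample

We show that the condition on $\nu^k$ cannot simply be omitted when $\kappa=0$. Let

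$$f(x_1,x_2)=\max\{2x_1,\ |x_1+1|-1\}+|x_2|. \tag{11}$$

This convex function has bounded level sets, and its minimum is $f(-1,0)=-1$. At the origin, $f(0)=0$ and $\partial f(0)=[1,2]\times[-1,1]$, which does not contain $0$. We take $B^k=I$ and the default values $\mu=0.75$, $\varphi=0.1$, $\xi=0.7$, $t_{max}=1$ of [4].

**Proposition 5.1.** *For every sufficiently small $\varepsilon_0>0$ there are weights $\lambda_i^k\in[1/2,16]$ with which FD_NS(0), applied to (11), satisfies Assumptions 1–3 and generates*

$$u^k=2^{-k}\varepsilon_0\,\bigl(2,\ 2(-1)^k,\ 9\bigr),\qquad k=0,1,2,\dots$$

*Thus $x^k$ converges to the nonoptimal point $0$.*

*Proof.* The function and the algorithm are invariant under $x_2\mapsto-x_2$. So it suffices to show, for all small $\varepsilon>0$, that one iteration leads from $u=\varepsilon(2,2,9)$ to $\frac\varepsilon2(2,-2,9)$, with weights in $[1/2,16]$ and a constant in Assumption 3 independent of $\varepsilon$. The required displacement is

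$$\hat d=\varepsilon(-1,-3,-9/2).$$

*The direction.* Since $B=I$, (2) and (6) give $d_\beta=e+d_\alpha$. Thus $e^Td_\beta=1-\delta<1$, while $\varphi\|d_\alpha\|^2\le(1-\xi)\delta$ by (5). Hence, for any set of cuts,

$$\rho=\varphi\|d_\alpha\|^2,\qquad d=(1+\rho)d_\alpha+\rho e. \tag{12}$$

*The weights.* The linear pieces $2x_1+x_2$, $x_1-x_2$ and $x_1+x_2$ of $f$ give cuts with

$$a_0=(2,1,-1),\quad a_1=(1,-1,-1),\quad a_2=(1,1,-1),\quad (r_0,r_1,r_2)=\varepsilon(3,9,5).$$

The matrix $A=[a_0\ a_1\ a_2]$ is nonsingular, and

$$-A^{-1}e=\left(-1,\tfrac12,\tfrac32\right),\qquad A^T\hat d=\tfrac\varepsilon2(-1,13,1). \tag{13}$$

When $\|\hat d\|\le1$, the function $\rho\mapsto\rho(1+\rho)^2-\varphi\|\hat d-\rho e\|^2$ is negative at $0$ and positive at $\|\hat d\|^2$. It therefore has a positive zero $\hat\rho=O(\varepsilon^2)$. Define

$$\hat d_\alpha=\frac{\hat d-\hat\rho e}{1+\hat\rho},\qquad p=-A^{-1}(e+\hat d_\alpha),\qquad\lambda_i=\frac{r_ip_i}{a_i^T\hat d_\alpha}.$$

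As $\hat d_\alpha=\hat d+O(\varepsilon^2)$, (13) shows that

$$p\to\left(-1,\tfrac12,\tfrac32\right),\qquad(\lambda_0,\lambda_1,\lambda_2)\to\left(6,\tfrac9{13},15\right)\qquad\text{as }\varepsilon\to0.$$

So the weights lie in $[1/2,16]$ for small $\varepsilon$. By construction, $(\hat d_\alpha,p)$ solves (2) for these three cuts, and $\hat\rho=\varphi\|\hat d_\alpha\|^2$. By (12), the direction for these three cuts is exactly $\hat d$.

*The matrices.* As $\varepsilon\to0$, the matrices $M$ built from the first one, two or three cuts converge to matrices with $R=0$. These limits are nonsingular, because the normals are independent and the limiting weights are positive. So the three matrices are uniformly bounded below for small $\varepsilon$. Moreover, in each case $d_\alpha$ tends to the orthogonal projection of $-e$ onto the subspace orthogonal to the normals in use.

*The null steps.* We check that the algorithm generates exactly these cuts, in this order. The first normal is $a_0$, since $\nabla f(2\varepsilon,2\varepsilon)=(2,1)$. Table 1 lists the projections for $\ell=0,1$ and the resulting limits in (12).

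Table 1: Limits as $\varepsilon\to0$ in the first two subiterations

| Normals | $d_\alpha$ | $\rho$ | $d=(y,w)$ | $f(y)$ | $\nabla f(y)$ |
|---|---|---|---|---|---|
| $a_0$ | $\frac16(-2,-1,-5)$ | $\frac1{12}$ | $\frac1{72}(-26,-13,-59)$ | $-\frac{13}{72}$ | $(1,-1)$ |
| $a_0,a_1$ | $\frac1{14}(-6,3,-9)$ | $\frac9{140}$ | $\frac1{1960}(-894,447,-1215)$ | $-\frac{447}{1960}$ | $(1,1)$ |

In both rows, $a_i^Td=-\rho<0$ for the normals in use. Hence, for small $\varepsilon$, no cut restricts the step and $\mu t_\ell=1$. Since $u\to0$, the trial point tends to the listed $(y,w)$. In both rows $w<f(y)$, and $f$ is linear near $y$. For small $\varepsilon$ both steps are therefore null, and they add precisely the cuts with normals $a_1$ and $a_2$.

*The serious step.* With three cuts the direction is $\hat d$. By (13), the largest step they allow is $\min\{18/13,\,10\}>4/3=t_{max}/\mu$. So $\mu t_2=1$, and the trial point is $u+\hat d=\frac\varepsilon2(2,-2,9)$. It is accepted, because $f(\varepsilon,-\varepsilon)=3\varepsilon<9\varepsilon/2$. □

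The function is differentiable at every point queried in this run, so the choice of subgradients plays no role. In the three subiterations, $e^Td_\beta$ tends to $1/6$, $5/14$ and $1$. It is thus positive, and the rule printed in Step 2 of [4] also gives (12).

The example locates the gap in [4]. The proof of Proposition 4.10 there infers, by comparison with an auxiliary convex program, that $\lambda_\alpha^k\ge0$ for large $k$. In the run above, $\lambda_\alpha^k\to(-1,\frac12,\frac32)$.

## 6 Conclusions

Under Assumptions 1–3, accumulation points of FD_NS satisfy $0\in\operatorname{aff}\partial f(x^*)$ but need not be minimizers. Adding $\kappa d_\gamma$ to the direction, with any $\kappa>0$, forces the negative parts of the multipliers to vanish and gives optimality under the same assumptions.

Two limitations remain. As in [4], Assumption 3 is a hypothesis on the run, and the algorithm does not enforce it. Also, the counterexample concerns the method as stated, with weights restricted only by Assumption 2 and cuts discarded after each serious step. It does not decide convergence for particular weight updates or for implementations that retain older cuts.

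## References

[1] Bakhtiari, S., Tits, A. L. *A simple primal-dual feasible interior-point method for nonlinear programming with monotone descent.* Computational Optimization and Applications 25 (2003), 17–38.

[2] Bertsekas, D. P., Nedić, A., Ozdaglar, A. E. *Convex Analysis and Optimization.* Athena Scientific, Belmont, 2003.

[3] Herskovits, J. *Feasible direction interior-point technique for nonlinear optimization.* Journal of Optimization Theory and Applications 99 (1998), 121–146.

[4] Herskovits, J., Freire, W. P., Tanaka Fo, M. *A feasible directions method for nonsmooth convex optimization.* Technical Report, COPPE, Federal University of Rio de Janeiro, July 2009.

[5] Herskovits, J., Freire, W. P., Tanaka Fo, M., Canelas, A. *A feasible directions method for nonsmooth convex optimization.* Structural and Multidisciplinary Optimization 44 (2011), 363–377.

[6] Hiriart-Urruty, J.-B., Lemaréchal, C. *Convex Analysis and Minimization Algorithms II.* Springer-Verlag, Berlin, 1993.

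[7] Kelley, J. E. *The cutting-plane method for solving convex programs.* Journal of the SIAM 8 (1960), 703–712.

[8] Mascarenhas, W. F. *The affine scaling algorithm fails for stepsize 0.999.* SIAM Journal on Optimization 7 (1997), 34–46.

[9] Qi, H.-D., Qi, L. *A new QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization.* SIAM Journal on Optimization 11 (2000), 113–132.

[10] Wolfe, P. *A method of conjugate subgradients for minimizing nondifferentiable functions.* Mathematical Programming Study 3 (1975), 145–173.

[11] Xie, Y. *BFGS on convex nonsmooth functions: convergence and failure.* arXiv:2611.39599, 2026.
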